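\documentclass{llncs}
\usepackage{amssymb,amsmath}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\EE}{\mathbb E}
\newcommand{\g}{\mathfrak g}
\newcommand{\gc}{\mathfrak g_{\CC}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Ad}{Ad}

\begin{document}

\title{Unbiased estimation on Lie groups over a planar grid:
a trichotomy beyond the Cram\'er-Rao bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In 2015, Bonnabel and Barrau expressed the first correction to the Cram\'er-Rao bound on a Lie group through the Lie bracket, and proposed to apply it to pose averaging in networks. We show that on a planar grid the bracket changes the order of magnitude of the answer. Elements of a connected matrix Lie group, close to the identity, sit on a square of radius $n$ and are known on its boundary. The logarithms of neighboring ratios are observed with Gaussian noise. The Cram\'er-Rao bound for the central element is of order $\log n$. We prove that, at every positive noise level, the least variance of an unbiased matrix-valued estimator is of the order of an explicit power of $\log n$ if the group is unipotent, lies between two powers of $n$ for all other solvable groups, and is exponential in $n$ if the group is not solvable. The lower bounds hold for any model and configuration with uniformly analytic likelihood ratios, for instance for $SE(3)$ poses in a bounded region with additive Gaussian noise. The same scaling idea proves that the energy representation of a Riemannian surface, for a compact semisimple group, is irreducible for every invariant inner product.
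\end{abstract}

\section{Introduction}

The Cram\'er-Rao inequality bounds the variance of an unbiased estimator from below using one derivative of the likelihood. Smith \cite{smith} adapted it to Riemannian manifolds. Bonnabel and Barrau \cite{BB} gave a version on Lie groups that needs no metric, in which curvature is replaced by a double Lie bracket; see \cite{KC} for homogeneous spaces. For one accurately measured parameter, the bracket is a small correction. The conclusion of \cite{BB} asks for bounds with a larger domain of validity, and suggests pose averaging in camera networks \cite{tron} as an application.

That application is our starting point. Each node of a graph carries an unknown group element, and each edge a noisy measurement of a ratio. The Fisher information is a graph Laplacian, so the Cram\'er-Rao bound is an effective resistance \cite{howard,BSAB}. On a planar grid it grows only logarithmically with distance. For compact groups and small noise, Abbe et al.\ \cite{abbe} constructed unbiased matrix-valued estimators of bounded variance on grids of dimension at least three, and they showed that long-range recovery fails for $SO(2)$ in dimension two. These problems are related to spin systems \cite{GS,NJ}. There, Polyakov \cite{polyakov} predicted that a non-abelian symmetry turns power laws into exponential laws in the plane, which was recently proved for the $O(N)$ ferromagnet \cite{openai,DHY,short}.

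In this paper we determine the growth type of the best achievable variance on the planar grid for every connected matrix Lie group, compact or not. It is polylogarithmic, polynomial or exponential, and the dividing lines are those of the theorems of Engel and Lie. The lower bounds need an analyticity assumption on the noise. Like the Cram\'er-Rao bound, they hold at a single value of the parameter, for estimators that are unbiased near that value. The matching upper bounds are for Gaussian noise in logarithmic coordinates.

The main step is Lemma~\ref{lem:scale}. It says that, in dimension two, a perturbation in a bracket direction can be imitated arbitrarily well by a linear combination of perturbations of the nuisance parameters. In Section~\ref{sec:links} the same idea gives the irreducibility of the energy representation in dimension two, without the condition on root lengths required in \cite{AHT,wallach}.

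\section{The optimal variance on a planar grid}

\subsection{Preliminaries}

Let $G$ be a connected Lie subgroup of $GL_m(\RR)$ with Lie algebra $\g\neq0$. Let $G_\CC$ be the connected complex Lie subgroup of $GL_m(\CC)$ with Lie algebra $\gc=\g+i\g$. Let $B_n=\{-n,\dots,n\}^2$, with edges $e=(x,y)$ oriented rightwards or upwards. The parameter is a configuration $(g_x)$ of elements of $G$, known on the boundary $\partial B_n$. The edges carry independent observations
\[
X_e\sim P_e(\,\cdot\mid g_xg_y^{-1}).
\]

We fix a configuration $\bar g$ on $\ZZ^2$ and write $\EE$ for the expectation at $\bar g$. A statistic $T$ of the observations in $B_n$ is \emph{unbiased for $f(g_0)$} if its mean under $g$ is $f(g_0)$ for every $g$ close to $\bar g$ and equal to it on $\partial B_n$. The neighborhood may depend on $n$ and $T$. We put
\[
V_n(f)=\inf\bigl\{\EE\norm{T-f(\bar g_0)}^2:\ T\text{ unbiased for }f(g_0)\bigr\},
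\]
with $\inf\emptyset=\infty$. This is a local form of Barankin's bound \cite{barankin}. We write $V_n$ when $f(g)=g$. In that case $T$ is an $m\times m$ matrix, not required to lie in $G$, and unbiasedness means that the invariant error $Tg_0^{-1}-Id$ is centered.

We write $g_x=\bar g_xh_x$ and introduce the likelihood ratios
\[
\Lambda_e(a)=\frac{dP_e(\,\cdot\mid\bar g_x\exp(a)\bar g_y^{-1})}{dP_e(\,\cdot\mid\bar g_x\bar g_y^{-1})}(X_e),\qquad a\in\g .
\]

\noindent\textbf{Assumption (A).} There are $\delta,C_0>0$ such that every $\Lambda_e$ exists for $a$ near $0$, and extends to a holomorphic map from $\{a\in\gc:|a|<\delta\}$ to $L^2$ with $\EE|\Lambda_e(a)|^2\le C_0$.
\medskip

The \emph{Gaussian model} is
\begin{equation}\label{eq:gauss}
X_e=\log(g_xg_y^{-1})+W_e,\qquad W_e\sim\mathcal N(0,J^{-1})\text{ in }\g,
\end{equation}
where $J$ is any positive definite matrix and all $g_x,\bar g_x$ lie in a fixed, sufficiently small open neighborhood of $Id$. It satisfies (A), because the likelihood ratio of a Gaussian shift is an entire $L^2$-valued function of the shift. For the same reason, (A) holds for the observations $g_xg_y^{-1}+\sigma Z_e$, with $Z_e$ a standard Gaussian matrix and $\sigma>0$, whenever the $\bar g_x$ stay in a compact subset of $G$.

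In the Gaussian model at $\bar g\equiv Id$, the information matrix is the tensor product of the Dirichlet Laplacian with $J$. The Cram\'er-Rao bound for $\log g_0$ is therefore $R_nJ^{-1}$, where $R_n\sim(\log n)/2\pi$ is the effective resistance between $0$ and $\partial B_n$.

\subsection{Main result}

Below, $c$ and $C$ are positive constants that do not depend on $n$.

\begin{theorem}\label{th:main}
For all large $n$, the following lower bounds hold under (A), and the upper bounds hold in the Gaussian model.
\begin{enumerate}
\item[(i)] If $\g$ consists of nilpotent matrices, and $s$ is the largest length of a nonzero product of elements of $\g$, then
\[
\boxed{c\,(\log n)^s\le V_n\le C(\log n)^s.}
\]
\item[(ii)] If $\g$ is solvable and contains a matrix that is not nilpotent, then
\[
\boxed{n^{c}\le V_n\le n^{C}.}
\]
\item[(iii)] If $\g$ is not solvable, then
\[
\boxed{e^{cn}\le V_n\le e^{Cn}.}
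\]
\end{enumerate}
\end{theorem}

The growth is thus $(\log n)^2$ for the Heisenberg group, polynomial for $SE(2)$, and exponential for $SO(3)$, $SE(3)$ and $SL_2(\RR)$. In the first two cases, part of the growth comes from the nonlinearity of the matrix entries. The second theorem isolates the effect of the bracket.

\begin{theorem}\label{th:bracket}
Assume (A). Let $f$ be real analytic near $\bar g_0$, and suppose that the differential of $h\mapsto f(\bar g_0h)$ at $Id$ does not vanish on $[\g,\g]$. Then
\[
\boxed{V_n(f)/\log n\longrightarrow\infty.}
\]
In the Gaussian model, if a linear form $\alpha$ vanishes on $[\g,\g]$, then $\alpha(\log g_0)$ has an unbiased estimator of variance $R_n\,\alpha J^{-1}\alpha^T$.
\end{theorem}

So in the Gaussian model at the identity, the Cram\'er-Rao bound for a coordinate of $\log g_0$ is attained if that coordinate vanishes on brackets. Otherwise it is too small by an unbounded factor.

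\subsection{Proof of the result}

\subsubsection{Complex configurations.}
Under (A), analytic continuation gives $\EE\Lambda_e(a)=1$. Cauchy's estimates give, uniformly in $e$ and for $a$ near $0$,
\begin{equation}\label{eq:taylor}
\Lambda_e(a)=1+S_e(a)+O(|a|^2)\quad\text{in }L^2,
\end{equation}
with $S_e$ linear and centered. We scale the Hermitian product of $\gc$ so that $\EE|S_e(a)|^2\le|a|^2$ for all $e$. Hermitian products are antilinear in the first variable. We also decrease $\delta$ so that $\exp$ is a chart of $G_\CC$ on the ball of radius $\delta$.

Extend $h\mapsto f(\bar g_0h)$ holomorphically to an open neighborhood $O$ of $Id$ in $G_\CC$. When $f(g)=g$ we take $O=G_\CC$. Let $\mathcal D$ be the set of configurations $h:B_n\to G_\CC$ such that $h=Id$ on $\partial B_n$, $h_0\in O$, and $h_xh_y^{-1}=\exp(a_e)$ with $|a_e|<\delta$ on each edge. Call $h$ \emph{admissible} if it lies in the connected component of the constant configuration $Id$ in $\mathcal D$. If $T$ is unbiased and square integrable, then
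\begin{equation}\label{eq:cont}
\EE\Bigl[T\prod_e\Lambda_e(a_e)\Bigr]=f(\bar g_0h_0)\qquad\text{for all admissible }h.
\end{equation}
Indeed, both sides are holomorphic on $\mathcal D$, and they agree for real $h$ near $Id$.

\subsubsection{The continuum model.}
For a square $Q\subset\RR^2$, let $\mathcal H(Q)=L^2(Q;\gc^2)$ be the space of square integrable $\gc$-valued $1$-forms. Let $\mathcal F(Q)$ be its Fock space, the Hilbert sum of its symmetric tensor powers \cite{partha}. The vectors $\Exp(A)=\bigoplus_jA^{\otimes j}/\sqrt{j!}$ span a dense subspace and satisfy
\[
\ip{\Exp(A)}{\Exp(A')}=e^{\ip A{A'}}.
\]
They play the role of likelihood ratios for observation in white noise. We put $\Omega=\Exp(0)$ and view $\mathcal H(Q)$ as the part of degree one. A partition of $Q$ into squares $t$ gives $\mathcal F(Q)=\bigotimes_t\mathcal F(t)$ and $\Exp(A)=\bigotimes_t\Exp(A|_t)$. We embed $\mathcal F(t)$ in $\mathcal F(Q)$ by putting $\Omega$ in the other factors.

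Take $Q=[0,1]^2$ and divide it into $k^2$ equal squares $t$. Pulling back $1$-forms by the homothety $Q\to t$ is a \emph{unitary} map $\mathcal H(t)\to\mathcal H(Q)$. This is where dimension two enters. The map sends a constant form $b$ to $b/k$, and it identifies $\mathcal F(t)$ with $\mathcal F(Q)$.

For a smooth map $h:Q\to G_\CC$ let $A_h=dh\,h^{-1}$. This commutes with pull-back, and
\begin{equation}\label{eq:MC}
\begin{gathered}
A_{\kappa h}=A_\kappa+\Ad_\kappa A_h,\\
A_{\exp(\tau u)}=\tau\,du+\frac{\tau^2}2[u,du]+\frac{\tau^3}6[u,[u,du]]+O(\tau^4).
\end{gathered}
\end{equation}
Let $\mathcal G$ be the group generated by the maps $\exp(u)$, where $u:Q\to\gc$ is smooth and vanishes near $\partial Q$. Let $\mathcal M$ be the closed linear span of the vectors $\Exp(A_\kappa)$, $\kappa\in\mathcal G$.

\begin{lemma}\label{lem:scale}
Every constant form $b\in[\gc,\gc]^2$ belongs to $\mathcal M$.
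\end{lemma}

\begin{proof}
Let $w$ be the unique element of least norm in $b+\mathcal M$. It is orthogonal to $\mathcal M$, and in particular to $\Omega$. Let $w_t\in\mathcal F(t)$ be its copy on $t$. The copy of $b$ is $kb1_t$, and the copy of $\mathcal M$ is contained in $\mathcal M$. Hence $k^{-1}\sum_tw_t\in b+\mathcal M$. The $k^2$ vectors $w_t$ are orthogonal, so this element has the same norm as $w$. By uniqueness,
\[
w=\frac1k\sum_tw_t\qquad\text{for every }k.
\]
The component of $w$ of degree $j\ge2$ is thus supported in $\bigcup_tt^j\subset Q^j$, a set of measure $k^{2-2j}$. It is therefore zero. The component of degree one has period $1/k$ in both variables for every $k$, so it is constant.

Thus $w$ is a constant form, and $0=\ip w{\Exp(A_\kappa)}=\ip w{\int_QA_\kappa}$ for all $\kappa\in\mathcal G$, where forms are integrated componentwise. By \eqref{eq:MC}, $w$ is orthogonal to $\int_Q[u,du]$. For $u=\varphi_1\xi_1+\varphi_2\xi_2$, with scalar test functions $\varphi_i$,
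\begin{equation}\label{eq:second}
\int_Q[u,du]=2\Bigl(\int_Q\varphi_1\,d\varphi_2\Bigr)\otimes[\xi_1,\xi_2].
\end{equation}
The first factor is an arbitrary vector of $\RR^2$, so these elements span $[\gc,\gc]^2$. We conclude that $\norm w^2=\ip wb=0$. \qed
\end{proof}

In what follows, a \emph{mixture} is a finitely supported complex measure on $\mathcal G$ of total mass $1$.

\begin{lemma}\label{lem:hide}
Let $h:Q\to G_\CC$ be smooth, with $A_h$ taking values in $[\gc,\gc]^2$. For every $\varepsilon>0$ there is a mixture $\nu$ such that
$\norm{\int\Exp(A_{\kappa h})\,d\nu(\kappa)}^2<1+\varepsilon^2$.
\end{lemma}

\begin{proof}
Fix $\eta>0$. Applying Lemma~\ref{lem:scale} to a basis gives complex measures $\mu_b$ on a fixed finite subset of $\mathcal G$, linear in $b\in[\gc,\gc]^2$, such that
\[
\Bigl\|\int\Exp(A_\kappa)\,d\mu_b-b\Bigr\|\le\eta|b|.
\]
We may assume that $\mu_b$ has mass zero: adjusting its value at $Id$ removes the $\Omega$-component of the error.

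Let $h_t$ be the restriction of $h$ to $t$, pulled back to $Q$, and let $b_t$ be the value of $A_h$ at the center of $t$. Then $A_{h_t}=b_t/k+O(k^{-2})$. On our finite set, $A_{\kappa h_t}=A_\kappa+O(k^{-1})$ by \eqref{eq:MC}. The mixture $\nu_t=\delta_{Id}-\mu_{b_t}/k$ therefore satisfies
\[
\int\Exp(A_{\kappa h_t})\,d\nu_t=\Omega+z_t,\qquad z_t\perp\Omega,\qquad\norm{z_t}\le\eta|b_t|/k+O(k^{-2}).
\]
Place $\nu_t$ on $t$, and let $\nu$ be the product of these measures. The squared norm in the statement is
\[
\prod_t(1+\norm{z_t}^2)\le\exp\bigl(\eta^2\sup|A_h|^2+O(k^{-1})\bigr).
\]
Choose $\eta$ small, and then $k$ large. \qed
\end{proof}

\subsubsection{Back to the grid.}
A \emph{block} of side $M$ is a square $t=Mz+[0,M]^2$ with $z\in\ZZ^2$. It owns the edges whose initial point lies in $Mz+[0,M)^2$, so distinct blocks own disjoint sets of edges. A smooth map $h:Q\to G_\CC$ is placed on $t$ by setting $h_x=h(x/M-z)$. For large $M$, let $\Lambda_t(h)$ be the product of the $\Lambda_e(a_e)$ over the edges owned by $t$.

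\begin{lemma}\label{lem:block}
Let $h,\varepsilon,\nu$ be as in Lemma~\ref{lem:hide}. For all large $M$, uniformly in the block $t$, the random variable $\psi_t=\int\Lambda_t(\kappa h)\,d\nu(\kappa)$ satisfies
\[
\EE\psi_t=1,\qquad\EE|\psi_t-1|^2\le\varepsilon^2.
\]
\end{lemma}

\begin{proof}
The mean is the mass of $\nu$. Let $h^1,\dots,h^r$ be the maps $\kappa h$ with $\kappa$ in the support of $\nu$. The increment $a^j_e$ of $h^j$ is $-1/M$ times the corresponding component of $A_{h^j}$, up to $O(M^{-2})$. By \eqref{eq:taylor} and centering,
\[
\EE\,\overline{\Lambda_e(a_e^j)}\Lambda_e(a_e^l)=1+\EE\,\overline{S_e(a_e^j)}S_e(a_e^l)+O(M^{-3}).
\]
There are $2M^2$ edges. The Gram matrix of the $\Lambda_t(h^j)$ thus has entries $\exp(D_{jl})+O(M^{-1})$, where
\[
0\preceq D\preceq D',\qquad D'_{jl}=\sum_e\ip{a_e^j}{a_e^l}\longrightarrow\ip{A_{h^j}}{A_{h^l}}.
\]
The Schur product theorem gives $(\exp D_{jl})\preceq(\exp D'_{jl})$. By Lemma~\ref{lem:hide}, $\EE|\psi_t|^2\le1+\varepsilon^2$ for large $M$. \qed
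\end{proof}

We will use the lemma as follows. Suppose that an admissible configuration $h$ is obtained by placing on blocks maps taken from a fixed finite list, each satisfying the hypothesis of Lemma~\ref{lem:hide}, and by setting $h=Id$ elsewhere. Choose a mixture for each map in the list. For constant maps choose $\delta_{Id}$, so that $\psi_t=1$.

Multiplying the map on each block by an element $\kappa$ of the support of its mixture changes no value on the sides of blocks. In particular $h_0$ is unchanged. Each $\kappa=\prod\exp(u_i)$ is joined to $Id$ by $\prod\exp(\tau u_i)$, $0\le\tau\le1$. These finitely many homotopies are uniformly continuous, so the modified configurations are admissible once $M$ exceeds a bound independent of $n$. Integrating \eqref{eq:cont} against the product of the mixtures gives
\begin{equation}\label{eq:key}
\EE\Bigl[T\prod_t\psi_t\Bigr]=f(\bar g_0h_0).
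\end{equation}

\subsubsection{Proof of Theorem~\ref{th:bracket}.}
Choose a small $\xi\in[\g,\g]$ such that $\Delta=f(\bar g_0\exp\xi)-f(\bar g_0)\ne0$. Let $\varphi:\RR^2\to[0,1]$ be smooth, equal to $1$ on $[-1,1]^2$ and to $0$ outside $(-2,2)^2$. For $M=2^j$ with $M_0(\varepsilon)\le M\le n/2$, the configuration $\exp(\varphi(x/M)\xi)$ is admissible, as one sees by scaling $\xi$ to $0$.

Let $\Psi_j$ be the product of the $\psi_t$ over the twelve blocks of the annulus where this configuration varies. The variables $\Psi_j-1$ are independent and centered, with variance at most $(1+\varepsilon^2)^{12}-1$. By \eqref{eq:key}, $\EE[(T-\EE T)(\Psi_j-1)]=\Delta$. Bessel's inequality gives
\[
\liminf_{n\to\infty}\frac{V_n(f)}{\log_2n}\ge\frac{|\Delta|^2}{(1+\varepsilon^2)^{12}-1},
\]
and $\varepsilon$ is arbitrary.

If $\alpha$ vanishes on brackets, the Baker-Campbell-Hausdorff formula gives
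\begin{equation}\label{eq:grad}
\alpha(\log(g_xg_y^{-1}))=\alpha(\log g_x)-\alpha(\log g_y).
\end{equation}
Let $\iota$ be the unit current flow from $0$ to $\partial B_n$, for which $\sum_e\iota_e^2=R_n$. Then $\sum_e\iota_e\alpha(X_e)$, plus a known boundary term, is the required estimator. \qed

\subsubsection{The exponential lower bound.}
Suppose that $\g$ is not solvable. By Levi's theorem, $\gc$ contains a copy of $\mathfrak{sl}_2(\CC)$. This gives a nontrivial homomorphism $\rho:SU(2)\to G_\CC$ whose differential takes values in $[\gc,\gc]$. Put
\[
\zeta=\mathrm{diag}(2\pi i/3,-2\pi i/3),\qquad\gamma=\exp\zeta,\qquad\omega=e^{2\pi i/3}.
\]
A nontrivial representation of $SU(2)$ has the weight $1$ or the weight $-2$. Hence $\rho(\gamma)v=\omega v$ for some unit vector $v$. For $T$ unbiased for $g_0$, set $T'=\ip v{\bar g_0^{-1}Tv}$. As $\EE T'=1$, it suffices to bound $\EE|T'|^2$ from below.

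\emph{Reduction to a $\ZZ_3$ model.} Label the corners $z$ of $Q$ by $\theta_z\in\ZZ_3$. Fix a smooth function $p$ on $[0,1]$, equal to $0$ near $0$ and to $1$ near $1$. On the side from $z$ to its right or upper neighbor $z'$, take the path $\tau\mapsto\gamma^{\theta_z}\exp(p(\tau)d\zeta)$, where $d\in\{0,1,2\}$ represents $\theta_{z'}-\theta_z$. Since $SU(2)$ is simply connected, these boundary values extend to a smooth map $Q\to SU(2)$. We choose the extensions so that constant labels give constant maps, and so that adding $1$ to all labels multiplies the map by $\gamma$ on the right.

Compose these maps with $\rho$. Right multiplication changes neither $A_h$ nor the increments, so we can use one mixture for each class $\sigma$ of labels in $\mathcal S=\ZZ_3^4/\text{constants}$. Lemma~\ref{lem:block} yields variables $\psi_t(\sigma)$ with $\psi_t(0)=1$. Here $\varepsilon$ is a small absolute constant, fixed below.

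Let $N=\lfloor n/M\rfloor\ge1$, and let $\Theta$ be the group of maps $\theta:B_N\to\ZZ_3$ that vanish on $\partial B_N$. Each $\theta$ labels the corners of the blocks in $[-NM,NM]^2$. Write $\theta|_t\in\mathcal S$ for the class of the labels of $t$. The corresponding maps fit together into a configuration with $h_0=\rho(\gamma)^{\theta_0}$.

This configuration is admissible. Indeed, our $81$ smooth maps $Q\to SU(2)\simeq S^3$ all miss some common point, and the complement of that point contracts onto $Id$ by a homotopy fixing $Id$. By uniform continuity, this contraction keeps the configuration in $\mathcal D$ once $M$ is large. We fix such an $M$, independent of $n$, for which \eqref{eq:key} also holds. Then
\begin{equation}\label{eq:Z3}
\EE\Bigl[T'\prod_t\psi_t(\theta|_t)\Bigr]=\chi_0(\theta):=\omega^{\theta_0}\qquad(\theta\in\Theta).
\end{equation}

\emph{Fourier transform.} Put $\eta=26\varepsilon^2$, $q(0)=1$, and $q(\sigma)=1-\eta$ for $\sigma\neq0$. The $26$ variables $\psi_t(\sigma)-1$, $\sigma\ne0$, have a Gram matrix of trace at most $\eta$. So, as matrices indexed by $\mathcal S$,
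\begin{equation}\label{eq:gram}
\EE\,\overline{\psi_t(\sigma)}\psi_t(\sigma')\ \preceq\ 1+\eta1_{\sigma=\sigma'\ne0}\ \preceq\ \frac{q(\sigma'-\sigma)}{q(\sigma)q(\sigma')}.
\end{equation}
The second inequality holds because the last matrix equals
\[
1+\frac\eta{1-\eta}1_{\sigma\ne0}1_{\sigma'\ne0}+\frac\eta{(1-\eta)^2}1_{\sigma=\sigma'\ne0}.
\]

On an auxiliary probability space, declare each block \emph{active} independently with probability $\eta$. Let $\chi_t$ be a uniformly random character of $\mathcal S$ if $t$ is active, and the trivial character otherwise. The mean of $\chi_t(\sigma)$ is $q(\sigma)$. Put $\chi(\theta)=\prod_t\chi_t(\theta|_t)$, a random character of $\Theta$.

Given a set $\mathcal E$ of characters of $\Theta$, define $\mu$ by $\sum_\theta\mu(\theta)\chi'(\theta)=1_{\mathcal E}(\chi')$ for all characters $\chi'$, and put
\[
Z=\sum_\theta\mu(\theta)\prod_tq(\theta|_t)\psi_t(\theta|_t).
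\]
Equation \eqref{eq:Z3} gives $\EE[T'Z]=\Pr(\chi\chi_0\in\mathcal E)$. Independence of the blocks, \eqref{eq:gram} and the Schur product theorem give
\[
\EE|Z|^2\le\sum_{\theta,\theta'}\overline{\mu(\theta)}\mu(\theta')\prod_tq((\theta'-\theta)|_t)=\Pr(\chi\in\mathcal E).
\]
By the Cauchy-Schwarz inequality,
\begin{equation}\label{eq:test}
\Pr(\chi\chi_0\in\mathcal E)^2\le\EE|T'|^2\,\Pr(\chi\in\mathcal E).
\end{equation}

\emph{Choice of $\mathcal E$.} We adapt the minimum weight decoding argument for the toric code \cite{DKLP}. Since $\theta\mapsto(\theta|_t)_t$ is injective, every character $\chi'$ of $\Theta$ is a product of characters attached to blocks. Let $|\chi'|$ be the least number of blocks needed. We claim that, for $\eta$ small and either sign,
\begin{equation}\label{eq:peierls}
\Pr\bigl(|\chi\chi_0^{\pm1}|\le|\chi|\bigr)\le e^{-N}.
\end{equation}

Suppose the event occurs. Let $\mathcal A$ be the set of active blocks, and $\mathcal B$ the set of blocks in a minimal factorization of $\chi\chi_0^{\pm1}$. Call two blocks adjacent if they share a corner. Let $\mathcal C$ be the component of $\mathcal A\cup\mathcal B$ touching the origin, possibly empty, and let $I$ consist of its corners and the origin. The other blocks of $\mathcal A\cup\mathcal B$ have no corner in $I$.

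If $I$ missed $\partial B_N$, then $\theta=1_I$ would belong to $\Theta$ and be constant on every block of $\mathcal A\cup\mathcal B$. Both $\chi$ and $\chi\chi_0^{\pm1}$ would equal $1$ at $\theta$, contradicting $\chi_0(\theta)=\omega$. Hence $|\mathcal C|\ge N$.

Next, multiply the factors of $\chi$ on $\mathcal A\cap\mathcal C$ by those of $\chi\chi_0^{\pm1}$ on $\mathcal B\setminus\mathcal C$. The product agrees with $\chi$ on maps supported in $I$, and also on maps vanishing on $I$. It is therefore $\chi$, and
\[
|\mathcal B|\le|\chi|\le|\mathcal A\cap\mathcal C|+|\mathcal B\setminus\mathcal C|.
\]
Thus $|\mathcal B\cap\mathcal C|\le|\mathcal A\cap\mathcal C|$, so at least half of $\mathcal C$ is active. There are at most $4\cdot64^j$ connected sets of $j$ blocks touching the origin. Each is at least half active with probability at most $2^j\eta^{j/2}$. Summing over $j\ge N$ proves \eqref{eq:peierls}.

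Take $\mathcal E=\{\chi':|\chi'\chi_0^{-1}|\le|\chi'|\}$. By \eqref{eq:peierls}, $\Pr(\chi\in\mathcal E)\le e^{-N}$ and $\Pr(\chi\chi_0\in\mathcal E)\ge1-e^{-N}$. Then \eqref{eq:test} gives $\EE|T'|^2\ge\frac14e^{\lfloor n/M\rfloor}$, which is the lower bound in (iii).

\subsubsection{The other lower bounds.}
In case (ii) we use the complex rotation of McBryan and Spencer \cite{MS}. There are $\xi\in\gc$ and a unit vector $v$ with $\xi v=v$. Define $T'$ as before. The function $\varphi(x)=\log(n/\max(1,|x|_\infty))$ has bounded increments, whose squares sum to at most $C\log n$. For small fixed $\tau>0$, the configuration $\exp(\tau\varphi\xi)$ is admissible. By \eqref{eq:taylor}, its likelihood ratio has second moment at most $n^{C\tau^2}$. Equation \eqref{eq:cont} gives $\EE|T'|^2\ge n^{2\tau-C\tau^2}$, and the exponent is positive for small $\tau$.

In case (i), Engel's theorem gives $1\le s<m$. Choose $\xi_1,\dots,\xi_s\in\g$ with $\xi_1\cdots\xi_s\ne0$, and put $r_j=\lfloor n^{j/s}\rfloor$. Let $\varphi_j$ equal $1$ for $|x|_\infty\le r_{j-1}$ and $0$ for $|x|_\infty\ge r_j$, and be affine in $\log|x|_\infty$ in between. Apply \eqref{eq:cont} to
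\[
h=\exp(\tau_1\varphi_1\xi_1)\cdots\exp(\tau_s\varphi_s\xi_s).
\]
The $\varphi_j$ vary on disjoint sets of edges, and where $\varphi_j$ varies we have $a_e=\tau_j(\varphi_j(x)-\varphi_j(y))\xi_j$. Differentiating once in each $\tau_j$ at $0$ yields
\[
\EE\Bigl[(T-\bar g_0)\prod_{j=1}^s\sum_e(\varphi_j(x)-\varphi_j(y))S_e(\xi_j)\Bigr]=\bar g_0\,\xi_1\cdots\xi_s.
\]
The $s$ sums are independent and centered, each of variance at most $C/\log n$. Hence $V_n\ge c(\log n)^s$.

\subsubsection{The upper bounds.}
We now work in the Gaussian model \eqref{eq:gauss}, and write $a_e=\log(g_xg_y^{-1})$. For an entire function $F$ of exponential type, let $F^\circ(X)$ be the mean of $F(X+iW')$ over an independent copy $W'$ of the noise. The law of $W+iW'$ is invariant under multiplication by complex numbers of modulus one. By the mean value property, $F^\circ(X)$ is unbiased for $F(a)$. By Jensen's inequality, its second moment is at most $\EE\norm{F(a+W+iW')}^2$.

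Applied to $\exp(\pm a_e)$, this gives unbiased estimators $Y_{xy}$ of $g_xg_y^{-1}$ for both orientations of each edge, with bounded second moments. Multiply them along the straight path from $0$ to $(n,0)$, and then by the known $g_{(n,0)}$. This proves $V_n\le e^{Cn}$.

\emph{Solvable groups.} By Lie's theorem, $\g$ is upper triangular in some complex basis. The diagonal entries are linear forms $\lambda_j$ that vanish on brackets. In the product of the $\exp(a_e)$ along the straight path, split each factor into its diagonal and strictly upper parts, and expand. Only the terms with at most $m-1$ strictly upper factors survive, and there are at most $(n+1)^{m-1}$ of them.

Between the strictly upper factors stand diagonal matrices with entries $\exp\lambda_j(\sum a_e)$, each sum running over a segment. By \eqref{eq:grad}, we may replace that sum by $\sum_e\iota_ea_e$, where $\iota$ is the unit current flow in $B_n$ between the ends of the segment. It satisfies $\sum_e\iota_e^2\le C\log n$. Let $F$ be the resulting entire function.

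At the point $a+W+iW'$, each term of $F$ is bounded by $C\exp(C\sum_l|z_l|)$, where the $z_l$ are at most $2m$ centered Gaussian vectors of variance at most $C\log n$. Here we used \eqref{eq:grad} again to bound $\lambda_j(\sum\iota_ea_e)$. Each term thus has second moment at most $n^C$. Returning to the original basis, the real part of $F^\circ(X)g_{(n,0)}$ proves (ii).

\emph{Unipotent groups.} Let $\mathfrak n$ be the span of the nonempty products of elements of $\g$. Then $\mathfrak n^{s+1}=0$, and $Y_{xy}=g_x(Id+Z_{xy})g_y^{-1}$ with $Z_{xy}\in\mathfrak n$ centered. Following \cite{abbe}, let $T$ be the average of the product estimator over a random self-avoiding path $\Gamma$ from $0$ to $\partial B_n$. Expand $\prod(Id+Z_{xy})$. Terms that involve different sets $E$ of edges are orthogonal, so
\begin{equation}\label{eq:paths}
\EE\norm{T-g_0}^2\le C\sum_{1\le|E|\le s}\Pr(E\subset\Gamma)^2.
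\end{equation}

We use a Gaussian variant of the paths of H\"aggstr\"om and Mossel \cite{HM}. Let $L=1+\lfloor\log_2n\rfloor$. Attach independent standard Gaussians to the dyadic intervals of integers of lengths $1,2,\dots,2^{L-1}$. Let $v_i$ be $L^{-1/2}$ times the sum of those attached to intervals containing $i$, and put $y_i=v_0+\dots+v_{i-1}$. In column $i$, the path moves vertically from $\lfloor y_i\rfloor$ to $\lfloor y_{i+1}\rfloor$, then one step to the right. It stops on reaching $\partial B_n$.

Fix columns $0=i_0<i_1<\dots<i_l<n$ with $l\le s$, and let $\Sigma$ be the covariance matrix of $(y_{i_1},\dots,y_{i_l})$. Sort the intervals $[i_{j-1},i_j)$ as $I_1,\dots,I_l$, with lengths $\ell_1\le\dots\le\ell_l$, and put $\ell_{l+1}=n$. We claim that
\begin{equation}\label{eq:det}
\det\Sigma\ge c\prod_{j=1}^l\frac{\ell_j^2\,\bigl(1+\log(\ell_{j+1}/\ell_j)\bigr)}L.
\end{equation}
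Choose a dyadic interval inside $I_j$ of length at least $\ell_j/4$. Add $1$ to the variables of all dyadic intervals that contain it and have length at most $\ell_{j+1}$. Their number $d$ is at least $c(1+\log(\ell_{j+1}/\ell_j))$. This raises $\sqrt L\sum_{I_j}v_i$ by at least $d\ell_j/4$. It raises the corresponding sum over each later interval by at most $2\ell_{j+1}$, which can be undone by changing one variable inside that interval by at most $8$. The whole change has squared norm at most $d+64s$. The conditional variance of $\sum_{I_j}v_i$, given the later sums, is therefore at least $(d\ell_j/4)^2/(L(d+64s))$. Multiplying over $j$ gives \eqref{eq:det}.

If $\Gamma$ visits a vertex $(i,y)$ with $i<n$, then $|y_i-y|\le1+|v_i|$. Put $\mathbf u=\Sigma^{-1/2}(y_{i_j})_j$. Since $v_{i_j}$ has variance one, $|v_{i_j}|\le|\mathbf u|+|w_j|$, where the $w_j$ are centered Gaussians of variance at most one, independent of $\mathbf u$. Split according to the integer part $r$ of $|\mathbf u|$. Any set $E$ whose positive columns are $i_1,\dots,i_l$ then satisfies
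\[
\Pr(E\subset\Gamma)\le\sum_{r\ge0}\frac{e^{-r^2/2}}{\sqrt{\det\Sigma}}\;\EE\prod_j2(2+r+|w_j|)\le\frac C{\sqrt{\det\Sigma}}.
\]
The path has at most $2+|v_i|$ edges in column $i$. So the sum of $\Pr(E\subset\Gamma)$ over all such $E$ with $|E|\le s$ is at most $C$. Finally, for every $\ell'\le n$,
\[
\sum_{\ell\le\ell'}\frac{\sqrt L}{\ell\sqrt{1+\log(\ell'/\ell)}}\le CL.
\]
Using \eqref{eq:det} and summing over $\ell_1,\dots,\ell_l$ in turn bounds \eqref{eq:paths} by $CL^s$. This completes the proof of Theorem~\ref{th:main}. \qed

\begin{remark}
The lower bounds of Theorem~\ref{th:main} also apply to networks without known poses. Suppose that $T$ is unbiased for $g_0g_y^{-1}$ on a larger finite grid, with $|y|_\infty\ge n$. Fix all parameters outside the interior of $B_n$, and average $T\bar g_y$ over the observations outside $B_n$. The result is unbiased for $g_0$, so $T\bar g_y$ has variance at least $V_n$.
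\end{remark}

\section{Links with the energy representation}\label{sec:links}

The continuum model used above is classical in representation theory. Let $\mathcal X$ be a Riemannian manifold, and $K$ a compact connected semisimple Lie group with an invariant inner product on its Lie algebra $\mathfrak k$. Let $\mathcal H$ be the space of $\mathfrak k_\CC$-valued $1$-forms that are square integrable for the Riemannian volume. The Weyl operators on its Fock space are the unitaries
\[
\mathsf W(b)\Exp(p)=e^{-\norm b^2/2-\ip bp}\Exp(p+b),\qquad b\in\mathcal H.
\]
They are strongly continuous in $b$, they multiply additively up to a phase, and together they act irreducibly \cite{partha}. The \emph{energy representation} \cite{GGV} of the group $C_c^\infty(\mathcal X,K)$ is
\[
U(h)\Exp(p)=\mathsf W(A_h)\Exp(\Ad_hp).
\]
It is reducible in dimension one and irreducible in dimension at least three. In dimension two, irreducibility was proved when the roots of $\mathfrak k$ are long enough for the chosen inner product \cite{AHT,wallach}. In statistical terms, this is a condition of large noise. We know of no earlier proof without it.

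\begin{theorem}\label{th:energy}
If $\dim\mathcal X=2$, the energy representation is irreducible for every invariant inner product on $\mathfrak k$.
\end{theorem}

\begin{proof}
Let $\mathcal N$ be the von Neumann algebra generated by the $U(h)$. The set $\mathcal L$ of those $b$ for which $\mathsf W(\tau b)\in\mathcal N$ for all real $\tau$ is a closed real subspace of $\mathcal H$. It suffices to show that $\mathcal L=\mathcal H$.

In isothermal coordinates, the norm of a $1$-form is the Euclidean one. Fix a coordinate square and rescale it to $Q=[0,1]^2$. For $h$ supported inside $Q$ and $\lambda\in\CC$, consider the bounded self-adjoint operator
\[
H=\lambda U(h)+\bar\lambda U(h^{-1})-r
\]
on $\mathcal F(Q)$, where $r\in\RR$ is chosen so that $\ip\Omega{H\Omega}=0$. The integral of the degree one component of $H\Omega$ is
\begin{equation}\label{eq:b}
b=e^{-\norm{A_h}^2/2}\int_Q(\lambda A_h+\bar\lambda A_{h^{-1}})\in\mathfrak k_\CC^2.
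\end{equation}
Divide $Q$ into $k^2$ squares $t$, with $k$ a power of two. The copy $H_t$ of $H$ on $t$ belongs to $\mathcal N$, since homotheties intertwine the representations. So does the unitary $Y_k=\exp(ik^{-1}\sum_tH_t)$.

We compute its limit as in the quantum central limit theorem \cite{CH}. Let $p,p'$ be dyadic step forms on $Q$, with values $p_t,p'_t$ on $t$ when $k$ is large. Then $\ip{\Exp p}{Y_k\Exp p'}$ is the product over $t$ of
\begin{multline*}
\ip{\Exp(p_t/k)}{e^{iH/k}\Exp(p'_t/k)}\\
=1+\frac1{k^2}\Bigl(\ip{p_t}{p'_t}+i\ip{p_t}b+i\ip b{p'_t}-\tfrac12\norm{H\Omega}^2\Bigr)+O(k^{-3}).
\end{multline*}
The product converges to
\[
e^{(|b|^2-\norm{H\Omega}^2)/2}\,\ip{\Exp p}{\mathsf W(ib1_Q)\Exp p'}.
\]
These exponential vectors span a dense subspace and $\norm{Y_k}=1$. Thus $Y_k$ converges weakly to a nonzero multiple of $\mathsf W(ib1_Q)$. As $b$ is real-linear in $\lambda$, we obtain $ib1_Q\in\mathcal L$.

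Now take $h=\exp(\tau u)$ in \eqref{eq:b}, with $\lambda=1$ and with $\lambda=i$, and let $\tau\to0$. By \eqref{eq:MC}, $\mathcal L$ contains the constant forms on $Q$ with values
\[
i\int_Q[u,du]\qquad\text{and}\qquad\int_Q[u,[u,du]].
\]
By \eqref{eq:second}, the first family spans $i\mathfrak k^2$ over $\RR$. For $u=\varphi_1\xi_1+\varphi_2\xi_2$, the part of the second integral that is linear in $\xi_2$ is
\[
\frac32\Bigl(\int_Q\varphi_1^2\,d\varphi_2\Bigr)\otimes[\xi_1,[\xi_1,\xi_2]].
\]
Since $\mathrm{ad}_{\xi_1}$ is skew-symmetric, it has the same image as its square. The second family therefore spans $[\mathfrak k,\mathfrak k]^2=\mathfrak k^2$. So $\mathcal L$ contains every complex constant form on every such square, and these span a dense subspace of $\mathcal H$. \qed
\end{proof}

\subsection{Differences with earlier bounds}

In \cite{BB}, the estimator takes values in $G$ and its logarithmic error is centered. Here the estimator is unbiased in the ordinary linear sense, as in \cite{abbe}. This is why the variance can be unbounded even for a compact group. The bounds of \cite{BB,BSAB} are expansions for small errors, whereas ours neglect no term and concern large networks at a fixed noise level.

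The results of \cite{openai,DHY,short} concern correlations under a Gibbs measure with compact symmetry. Our proof of (iii) shares with \cite{short} the general plan of a large-scale estimate followed by a Peierls argument. It uses complex mixtures in place of a Gibbs measure or a prior. These allow a conclusion at a single parameter value, and they reach groups such as $SL_2(\RR)$ that contain no compact connected non-abelian subgroup.

\section{Conclusion}

On a planar grid with Gaussian noise in logarithmic coordinates, unbiased estimation of a matrix in a connected Lie group is possible with polynomial variance exactly when the group is solvable, and with polylogarithmic variance exactly when it is unipotent. The Cram\'er-Rao bound, of order $\log n$ for every group, detects neither distinction.

Three questions remain open here. Lemma~\ref{lem:scale} gives no rate, so we do not know how the constant $c$ in (iii) depends on the noise. We have not determined the exponent in (ii). Finally, for $SE(3)$, assumption (A) covers poses in a bounded region, but not cameras whose positions spread out with the grid. In that case the translation measurements carry increasing information about rotations, and the answer may be different.

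\begin{thebibliography}{99}

\bibitem{abbe}
E.~Abbe, L.~Massouli\'e, A.~Montanari, A.~Sly, and N.~Srivastava.
Group synchronization on grids. arXiv:1706.08561, 2017.

\bibitem{AHT}
S.~Albeverio, R.~H{\o}egh-Krohn, and D.~Testard.
Irreducibility and reducibility for the energy representation of the group of mappings of a Riemannian manifold into a compact semisimple Lie group.
{\em J. Funct. Anal.}, 41:378--396, 1981.

\bibitem{barankin}
E.W. Barankin. Locally best unbiased estimates.
{\em Ann. Math. Statist.}, 20:477--501, 1949.

\bibitem{BB}
S.~Bonnabel and A.~Barrau.
An intrinsic Cram\'er-Rao bound on Lie groups. arXiv:1506.05662, 2015.

\bibitem{BSAB}
N.~Boumal, A.~Singer, P.-A. Absil, and V.D. Blondel.
Cram\'er-Rao bounds for synchronization of rotations.
{\em Information and Inference}, 3(1):1--39, 2014.

\bibitem{CH}
C.D. Cushen and R.L. Hudson. A quantum-mechanical central limit theorem.
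{\em J. Appl. Probab.}, 8:454--469, 1971.

\bibitem{DKLP}
E.~Dennis, A.~Kitaev, A.~Landahl, and J.~Preskill. Topological quantum memory.
{\em J. Math. Phys.}, 43:4452--4505, 2002.

\bibitem{DHY}
J.~Ding, F.~Huang, and P.~Yang.
Exponential decay for the two-dimensional Heisenberg model. arXiv:2611.04908, 2026.

\bibitem{GS}
C.~Garban and T.~Spencer.
Continuous symmetry breaking along the Nishimori line. arXiv:2109.01617, 2021.

\bibitem{GGV}
I.M. Gelfand, M.I. Graev, and A.M. Vershik.
Representations of the group of smooth mappings of a manifold $X$ into a compact Lie group.
{\em Compositio Math.}, 35:299--334, 1977.

\bibitem{HM}
O.~H\"aggstr\"om and E.~Mossel.
Nearest-neighbor walks with low predictability profile and percolation in $2+\varepsilon$ dimensions.
{\em Ann. Probab.}, 26:1212--1231, 1998.

\bibitem{howard}
S.D. Howard, D.~Cochran, W.~Moran, and F.R. Cohen.
Estimation and registration on graphs. arXiv:1010.2983, 2010.

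\bibitem{KC}
S.~Khan and G.S. Chirikjian.
Parameter estimation on homogeneous spaces. arXiv:2411.00258, 2024.

\bibitem{MS}
O.A. McBryan and T.~Spencer.
On the decay of correlations in $SO(n)$-symmetric ferromagnets.
{\em Comm. Math. Phys.}, 53:299--302, 1977.

\bibitem{NJ}
A.~Nahum and J.L. Jacobsen.
Bayesian critical points in classical lattice models. arXiv:2504.01264, 2025.

\bibitem{openai}
OpenAI. Exponential decay in two-dimensional classical $O(n)$ models.
Preprint, github.com/openai/math, 2026.

\bibitem{partha}
K.R. Parthasarathy. {\em An Introduction to Quantum Stochastic Calculus}. Birkh\"auser, 1992.

\bibitem{polyakov}
A.M. Polyakov.
Interaction of Goldstone particles in two dimensions. Applications to ferromagnets and massive Yang-Mills fields.
{\em Phys. Lett. B}, 59:79--81, 1975.

\bibitem{short}
A short proof of exponential decay in two-dimensional $O(N)$ models. Preprint, arXiv:2612.44513.

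\bibitem{smith}
S.T. Smith. Covariance, subspace, and intrinsic Cram\'er-Rao bounds.
{\em IEEE Trans. Signal Process.}, 53(5):1610--1629, 2005.

\bibitem{tron}
R.~Tron, R.~Vidal, and A.~Terzis.
Distributed pose averaging in camera networks via consensus on $SE(3)$.
In {\em ACM/IEEE International Conference on Distributed Smart Cameras}, 2008.

\bibitem{wallach}
N.R. Wallach.
On the irreducibility and inequivalence of unitary representations of gauge groups.
{\em Compositio Math.}, 64:3--29, 1987.

\end{thebibliography}
\end{document}
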